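# Direct Policy Iteration with Demonstrations on Request

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many demonstrations are needed to come within $\varepsilon$ of an expert's value when the learner can also run rollouts in a simulator. The expert is a deterministic policy in a known finite class $\Pi$ and can be asked for its action at chosen states. We assume no value function class and no closure of $\Pi$ under policy improvement. Imitation alone needs a number of demonstrations proportional to $1/\varepsilon$. For an optimal expert, we show that polynomially many rollouts reduce this dependence to $1/\sqrt\varepsilon$ if the sampling distribution covers the expert's trajectories. The dependence becomes polylogarithmic if it also covers the expert's trajectories from the sampled states. Both results are cases of a single rate, which accounts for the horizon, the concentrability coefficient and the expert's suboptimality. We prove that this rate is optimal up to polylogarithmic factors whenever $\varepsilon\le 1/64$ and the horizon, the concentrability coefficient and $\log|\Pi|$ exceed polylogarithmic thresholds. In the same regime, rollouts save only polylogarithmic factors in the worst case if the demonstrations are a batch drawn from the expert's state distribution.

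## 1 Introduction

We study the problem of learning a policy in an unknown Markov decision process (MDP) from cheap rollouts and expensive demonstrations. Chemali and Lazaric [2015] combined the two sources in direct policy iteration with demonstrations (DPID), which trains one classifier on both kinds of data. In their experiments, a few demonstrations improve learning considerably. Their bounds, however, pay the usual estimation error for each source, and the reinforcement learning (RL) terms are small only if the policy space approximates the successive greedy policies. This leaves open the question behind the method: how many demonstrations can rollouts replace?

**Related work.** Behavior cloning reaches accuracy $\varepsilon$ from $O(\log|\Pi|/\varepsilon)$ expert trajectories, and an interactive expert does not improve on this in the worst case [Foster et al., 2024]. Asking for single actions helps when mistakes are recoverable, still at a rate $1/\varepsilon$ [Li and Zhang, 2024]. Active imitation learning [Judah et al., 2012; Sekhari et al., 2023] can do better, but it needs a favorable class, such as one with small eluder dimension or disagreement coefficient.

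The closest work is that of Amortila et al. [2022], who ask how many expert queries are needed under a polynomial simulation budget. When the expert's *value function* is linear in $d$ known features, they prove that $\tilde O(d)$ queries suffice and $\tilde\Omega(\sqrt d)$ are necessary. For linear *policies* they prove an $\tilde\Omega(d)$ lower bound. Their algorithm relies on linear Bellman equations and does not apply to a general policy class.

Without demonstrations, classification-based methods [Kakade and Langford, 2002; Bagnell et al., 2003; Lazaric et al., 2010] require $\Pi$ to be nearly closed under improvement. Krishnamurthy et al. [2025] and Li [2026] prove superpolynomial lower bounds when closure is dropped and each sampled state allows one rollout. Krishnamurthy et al. also show that repeated rollouts, as used by DPID, remove this obstruction in block MDPs with pushforward concentrability. Our lower bounds allow both repeated rollouts and demonstrations.

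In this paper, we use rollouts to decide *where* to ask the expert (Sect. 3). We bound the number of requests (Sect. 4) and prove matching lower bounds (Sect. 5). Let $H$ be the effective horizon, $C$ the concentrability coefficient, $h=\log_2|\Pi|$ and $c_*=\min\{C,H,1/\varepsilon\}$. For an optimal expert in $\Pi$, the worst-case numbers of demonstrations are as follows, up to polylogarithmic factors.

| Demonstrations | The sampling distribution $\rho$ covers | Number |
|---|---|---|
| on request | nothing | $hH/\varepsilon$ |
| on request | the expert started from the target distribution | $hH\sqrt{c_*/\varepsilon}$ |
| on request | the expert started from the target distribution or from $\rho$ | $hHc_*$ |
| batch | as in the previous row | $hH/\varepsilon$ |

A $\Delta$-suboptimal expert adds $hHc_*\Delta/\varepsilon$ to the middle rows, up to the cap $hH/\varepsilon$. The upper bounds use polynomially many simulator calls, except that the third row uses quasi-polynomially many when $C>H$. In that case $hHC$ demonstrations still suffice with polynomially many calls. The lower bounds require $\varepsilon\le1/64$, and they require $C$, $H$ and $h$ to exceed polylogarithmic thresholds.

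## 2 Preliminaries

We consider a discounted MDP with state space $\mathcal X$, finite action space $\mathcal A$, rewards in $[0,1]$ and horizon $H=1/(1-\gamma)$. Returns are multiplied by $1-\gamma$, so that $V^\pi$, $Q^\pi$ and $V^*$ take values in $[0,1]$. We write $\nu(f)=\int f\,d\nu$. A policy $\pi$ has transition kernel $P^\pi$ and occupancy measure
$$d^\pi_\nu=(1-\gamma)\sum_{t\ge0}\gamma^t\nu(P^\pi)^t ,$$
written $d^\pi_x$ when $\nu$ is the point mass at $x$.

There are a target distribution $\eta=\rho_0$, sampling distributions $\rho_1,\dots,\rho_m$ and a deterministic expert $\xi$. A *simulator call* either draws a state from some $\rho_j$, or returns a reward and a next state for an action taken at a previously observed state. A *demonstration* reveals $\xi(x)$ at a state chosen by the learner. We denote their numbers by $N_{RL}$ and $N_E$.

The returned policy $\hat\pi$ may lie outside $\Pi$, but it must run without the simulator or the expert. It is *$\varepsilon$-accurate* if $\eta(V^\xi-V^{\hat\pi})\le\varepsilon$, where $\varepsilon\in(0,1)$.

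**Assumption 1 (expert).** $\xi\in\Pi$, and $V^*-V^\xi\le\Delta$ at every state.

**Assumption 2 (coverage of depth $m$).** $d^\xi_{\rho_{j-1}}\le C\rho_j$ for $1\le j\le m$, where $C\geq 1$. We write $m=\infty$, and call the coverage *closed*, if a single sampling distribution $\rho$ satisfies $d^\xi_\eta\le C\rho$ and $d^\xi_\rho\le C\rho$.

The learner knows $\gamma$, $C$ and $\Delta$. Depth zero is no assumption. Depth one is single-policy concentrability, which follows from Assumption 1 of Chemali and Lazaric [2015]. Closed coverage implies every finite depth, with $\rho_j=\rho$. It holds, for example, if $\eta$ and all next-state distributions are bounded by $C\rho$.

## 3 Policy Iteration with Demonstrations on Request

**Definition 1.** For a deterministic policy $\pi$, the *RL loss* and the *mistake set* are
$$g(x)=\max_aQ^\pi(x,a)-V^\pi(x),\qquad \mathcal E=\{x:\pi(x)\ne\xi(x)\}.$$
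A *probe* at $x$ runs $\pi$ from $x$ for a geometric number of steps to obtain $y\sim d^\pi_x$, and then requests $\xi(x)$ and $\xi(y)$.

Rollouts estimate $g$ without the expert. A large $g(x)$ does not imply $x\in\mathcal E$, since the correct action can look bad when $\pi$ errs later. For a good expert, it does imply a mistake at $x$ or downstream of $x$. Alg. 1 therefore concentrates its probes on states with large RL loss.

**Algorithm 1** Policy iteration with ranked requests

1. **Input:** finite $\Pi$, distributions $\rho_0,\dots,\rho_m$, sizes $N,M,T$. Set $S=\Pi$.
2. Let $\pi(x)$ be the plurality vote of the policies in $S$.
3. For each $j=0,\dots,m$, draw $N$ states from $\rho_j$. At each, compute an estimate $\hat g\in[0,1]$ from $M$ truncated rollouts of $\pi$ per action. Sort them so that $\hat g(x_{j,1})\ge\dots\ge\hat g(x_{j,N})$.
4. Repeat $T$ times: draw $j$ uniformly, draw a rank $i$ with probability proportional to $1/i$, and probe $x_{j,i}$.
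5. If no probe finds a mistake, **return** $\pi$. Otherwise remove from $S$ every policy that contradicts a demonstration, and go to line 2.

Lines 2 and 5 are the halving algorithm [Littlestone, 1988]. The weights $1/i$ are those of rank-based prioritized replay [Schaul et al., 2016].

Since the vote may be expensive to compute, we also give a variant for two actions and closed coverage. Its only optimization step is the classification step of DPID. Given states $x_1,\dots,x_N$ and estimates $\hat Q\in[0,1]$, let $a_i^*$ be the best estimated action at $x_i$ and $w_i$ the estimated action gap. The empirical RL loss is $\hat L^{RL}(f)=\frac1N\sum_iw_i\mathbb I\{f(x_i)\ne a_i^*\}$. The expert loss $\hat L^E(f)$ is the fraction of the current demonstrations that $f$ contradicts, or zero if there are none.

**Algorithm 2** DPID with requested demonstrations

Start from any $\pi_0$. For $k=1,\dots,K$ do the following, and then return $\pi_K$.

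1. Build $\{x_i,a_i^*,w_i\}$ from $N$ states drawn from $\rho$ and rollouts of $\pi_{k-1}$. Empty the demonstration set.
2. For $t=1,2,3$, compute $f_t\in\arg\min_{f\in\Pi}\hat L^{RL}(f)+\alpha\hat L^E(f)$. If $t<3$, draw $n_E$ indices from $\{i:f_t(x_i)\ne a_i^*\}$ with probabilities proportional to $w_i$, and add the demonstrations at these states. Skip the draw if the total weight is zero.
3. Let $\pi_k$ play the majority of $f_1,f_2,f_3$ for one step and then follow $\pi_{k-1}$.

The non-stationary update comes from policy search by dynamic programming [Bagnell et al., 2003; Scherrer, 2014], and majorities of three go back to Schapire [1990]. The rollouts play the role of the weak labeler of Zhang and Chaudhuri [2015].

## 4 Finite Sample Analysis

We first relate the performance loss to quantities that rollouts and probes can measure.

**Lemma 1.** Let $u=V^\xi-V^\pi$. Under Assumption 1, at every state $x$:

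- (a) $g(x)\le u(x)+\Delta$;
- (b) $u(x)\le H\,d^\xi_x(g\mathbb I_{\mathcal E})$;
- (c) both $u(x)$ and $d^\xi_x(\mathcal E)$ are at most $H\,d^\pi_x(\mathcal E)$.

For $1\le c\le1/\varepsilon$, define
$$\Gamma_m(c)=\min\Big\{\frac1\varepsilon,\ \ c\,(c\varepsilon)^{-\frac1{m+1}}+\frac{c\Delta}{\varepsilon}\Big\},$$
where the exponent is zero for $m=\infty$. This quantity is nondecreasing in $c$. We assume $h\geq 1$, and $\tilde O$ hides polylogarithmic factors in $h,|\mathcal A|,C,H,1/\varepsilon$ and $1/\delta$.

**Theorem 1.** Let Assumptions 1 and 2 hold, with $m\in\{0,1,\dots,\infty\}$. With probability $1-\delta$, Alg. 1 with the parameters of App. A.1 returns an $\varepsilon$-accurate policy using
$$N_E=\tilde O\big(hH\,\Gamma_m(c)\big)$$
demonstrations. This holds for either of the following choices:

- (i) $c=\min\{C,1/\varepsilon\}$, with $N_{RL}=\tilde O\big(h|\mathcal A|(2CH/\varepsilon)^{O(1)}\big)$;
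- (ii) $c=\min\{H,1/\varepsilon\}$, with $N_{RL}=\tilde O\big(h|\mathcal A|(2CH/\varepsilon)^{O(1+\min\{m,\log(1/\varepsilon)\})}\big)$.

**Remark (the bound).** The better choice gives $\Gamma_m(c_*)$. For an optimal expert, depths $0,1,2,\dots$ give rates $\varepsilon^{-1},\varepsilon^{-1/2},\varepsilon^{-1/3},\dots$ for every finite class. Under (ii), the number of demonstrations depends on $C$ only logarithmically, so a large concentrability coefficient is paid for almost entirely in simulation. The expert's quality enters only through $\Delta/\varepsilon$.

**Remark (noise and infinite classes).** Suppose the expert's answers are independent, and $\xi(x)$ is more likely than any other answer by a margin $b$. Repeating each request $O(b^{-2}\log(|\mathcal A|N_E/\delta))$ times then recovers all the labels with probability $1-\delta$. An optimal expert with such noise therefore counts as $\Delta=0$. The vote can also be replaced by any deterministic online learner for $\Pi$, with $h$ replaced by its mistake bound.

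**Theorem 2.** Let $|\mathcal A|=2$, let $\Pi$ have VC dimension $h_{VC}$, let $\xi\in\Pi$ be optimal, and let the coverage be closed. With probability $1-\delta$, Alg. 2 with the parameters of App. A.2 returns an $\varepsilon$-accurate policy after $K=O(CH\log(2CH/\varepsilon))$ iterations. It uses
$$N_E=O\Big(C^2H^2\,\log\frac{2CH}{\varepsilon}\,\Big(h_{VC}\log(2CH)+\log\frac K\delta\Big)\Big)$$
demonstrations and $\mathrm{poly}(h_{VC},C,H,1/\varepsilon,\log(1/\delta))$ simulator calls.

**Remark (comparison with DPID).** Alg. 2 minimizes the same joint loss as DPID. Its guarantee has no term for the approximation of intermediate greedy policies, and its error decreases geometrically over iterations of equal demonstration cost. Theorem 4 shows that choosing the demonstrated states is essential for this.

## 5 Lower Bounds

Throughout this section, let $N_{RL}\ge1$ and
$$\Lambda=\big\lceil\log_2(64N_{RL}H^2/\varepsilon)\big\rceil,\qquad \varepsilon\le\tfrac1{64},\qquad \min\{C,H\}\ge96\Lambda^3,\qquad h\ge2\Lambda. \tag{1}$$
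For polynomial or quasi-polynomial budgets, $\Lambda$ is polylogarithmic. An algorithm *succeeds* if it uses at most $N_{RL}$ simulator calls and $N_E$ demonstrations, and is $\varepsilon$-accurate with probability at least $3/4$. Its output may be randomized and history-dependent.

**Theorem 3.** Assume (1), and fix $m\in\{0,1,\dots,\infty\}$ and $\Delta\in[0,1]$. There is a class $\Pi$ on a finite state space, with two actions and $\log_2|\Pi|\le h$, with the following property. Any algorithm that succeeds on all instances satisfying Assumptions 1 and 2 has
$$N_E=\Omega\big(hH\,\Gamma_m(c_*)/\Lambda^4\big).$$

**Theorem 4.** Assume (1), and suppose the demonstrated states are drawn independently from $d^\xi_\eta$ instead of being chosen. There is a class of the same kind for which any algorithm that succeeds on all instances with closed coverage and an optimal expert in $\Pi$ has
$$N_E=\Omega\big(hH/(\varepsilon\Lambda^3)\big).$$

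**Remark (tightness).** Theorem 3 matches Theorem 1 simultaneously in $h$, $H$, $C$, $\varepsilon$, $\Delta$ and $m$. Theorem 4 is matched by behavior cloning, which needs no rollouts. Both theorems concern coverage of the expert. We do not claim them under concentrability of all policies.

**Remark (the construction).** One rewarding combination lock is hidden among many decoys. Rollouts from sampled states show the same RL loss in all of them. In a decoy, the expert plays a default action and reveals nothing. It can nevertheless be optimal there, because failure gives a small chance of reaching a more valuable lock at the next level. The values thus grow geometrically over $m+1$ levels, which produces the exponent $1/(m+1)$.

Locks with randomly named states are standard [Krishnamurthy et al., 2025], and Li [2026] masks the rewards of one lock by another. To withstand repeated rollouts, our locks carry random tables with one planted entry. Planting changes the law of a table by a factor of at most two, so unplanted tables cover the expert without revealing the key. This is related to the planted subsets of Foster et al. [2022].

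## 6 Conclusion

For an expert in a finite class and in the regime (1), we determined up to polylogarithmic factors how many demonstrations rollouts can save. The saving depends on how far coverage extends, on the expert's suboptimality relative to $\varepsilon$, and on whether the demonstrated states can be chosen. Two questions remain open. One is whether a classification oracle suffices for the optimal rate, since Theorem 2 is not tight in $C$ and $H$. The other is the rate for an expert outside $\Pi$.

## A Proofs

### A.1 Analysis of Algorithm 1

**Proof of Lemma 1.** Part (a) follows from $\max_aQ^\pi(\cdot,a)\le V^*\le V^\xi+\Delta$.

The performance difference identity [Kakade and Langford, 2002] states that $u(x)=H\,d^\xi_x\big(Q^\pi(\cdot,\xi(\cdot))-V^\pi\big)$. The integrand vanishes outside $\mathcal E$ and is at most $g$, which gives (b).

For (c), the first time $\tau$ at which the trajectory from $x$ is in $\mathcal E$ has the same law under $\pi$ and $\xi$. Both $u(x)$ and $d^\xi_x(\mathcal E)$ are at most $\mathbb E\gamma^\tau$, while $d^\pi_x(\mathcal E)\ge(1-\gamma)\mathbb E\gamma^\tau$. ∎

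If $m>\lceil\log_2(1/\varepsilon)\rceil$, we use only that many levels, which increases $\Gamma_m(c)$ by a factor of at most two. With $m$ so reduced, set
$$\Gamma=\Gamma_m(c),\qquad p=\frac1{8H\Gamma},\qquad\beta=\frac c\Gamma,\qquad\varepsilon_j=\frac{\varepsilon}{\beta^j},\qquad B_j=\Big(\frac{2CH}\varepsilon\Big)^j .$$
Let $\zeta=p/(4B_1)$ in case (i) and $\zeta=p/(4B_m)$ in case (ii). Note that $p\le1/8$ and $4\zeta\le p$. Put $\delta'=\delta/(4(h+1))$ and
$$T=\big\lceil (m+1)(1+\ln N)\ln(1/\delta')/p\big\rceil .$$
We take $N,M=\tilde O(\zeta^{-2})$ and rollouts of length $O(H\log(1/\zeta))$, large enough for the Hoeffding bounds below.

Let $z(x)$ be the probability that a probe at $x$ finds a mistake of $\pi$. Then $z(x)\ge\max\{\mathbb I_{\mathcal E}(x),d^\pi_x(\mathcal E)\}$.

**Lemma 2.** Alg. 1 stops within $h+1$ iterations. With probability $1-3\delta/4$, its output satisfies
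$$\rho_j(zw)\le p\,\rho_j(w)+4\zeta\qquad\text{for all }0\le j\le m\text{ and }w\in\{1,\ g,\ (g-2\varepsilon_j)_+\}. \tag{2}$$

*Proof.* The set $S$ always contains $\xi$, and it is at least halved whenever a mistake is found. This bounds the number of iterations.

Fix an iteration and condition on the past, so that $\pi$ is fixed. Each of the following fails with probability at most $\delta'$.

- All estimates satisfy $|\hat g-g|\le\zeta$.
- For all $j$ and $w$ in (2), the empirical means of $w$ and $zw$ on the $j$-th rollout set are within $\zeta$ of their expectations.
- Suppose one round of line 4 finds a mistake with probability above $p/((m+1)(1+\ln N))$, given the sorted sets. Then one of the $T$ rounds finds a mistake.

Suppose all three hold and $\pi$ is returned. The third gives $\sum_iz(x_{j,i})/i\le p$ for every $j$. Let $\hat w_i$ be $w(x_{j,i})$ computed with $\hat g$ in place of $g$. This sequence is nonnegative and nonincreasing, so $i\hat w_i\le\sum_l\hat w_l$. Hence
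$$\sum_iz(x_{j,i})\hat w_i\le p\sum_l\hat w_l .$$
Divide by $N$. Replacing $\hat w$ by $w$, and empirical means by expectations, costs at most $2\zeta$ on each side. A union bound over iterations finishes the proof. ∎

**Proof of Theorem 1.** There are at most $2(h+1)T=\tilde O(hH\Gamma)$ requests. With probability $1-\delta/4$, every probe has length $\tilde O(H)$. The number of simulator calls is then $\tilde O(h|\mathcal A|H\zeta^{-4})$, which gives the stated bounds. It remains to show that (2) implies $\eta(u)\le\varepsilon$.

Taking $w=1$ in (2) and using Lemma 1(c), we get
$$\rho_j(z)\le2p,\qquad\rho_j(u)\le2Hp. \tag{3}$$
If $\Gamma=1/\varepsilon$, this already gives $\eta(u)\le\varepsilon/4$. Otherwise $c<1/\varepsilon$, so $c=C$ in case (i) and $c=H$ in case (ii). Moreover $1/\beta=(c\varepsilon)^{-1/(m+1)}+\Delta/\varepsilon$, and therefore
$$\beta\le1,\qquad\beta\Delta\le\varepsilon,\qquad cHp=\frac\beta8,\qquad2Hp\,\beta^m=\frac{\beta^{m+1}}{4c}\le\frac\varepsilon4. \tag{4}$$

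*Case (i).* Apply in turn Lemma 1(b) with coverage, inequality (2) with $w=g$, and Lemma 1(a):
$$\rho_{j-1}(u)\le CH\rho_j(gz)\le\frac\beta8\rho_j(g)+4CH\zeta\le\frac\beta8\rho_j(u)+\frac\varepsilon8+\frac\varepsilon{16}.$$
Iterating and using (3) and (4), we obtain $\eta(u)\le2Hp\beta^m+\frac87\cdot\frac{3\varepsilon}{16}<\varepsilon$.

*Case (ii).* Suppose $\eta(u)>\varepsilon$. We construct probability measures $\nu_0,\dots,\nu_m$ with
$$\nu_j\le B_j\rho_j,\qquad\nu_j(u)>\varepsilon_j,\qquad\nu_j(z)\le2p .$$
By (3), we can take $\nu_0=\eta$. Given $\nu=\nu_{j-1}$, let $w=(g-2\varepsilon_j)_+$, so that $g\mathbb I_{\mathcal E}\le2\varepsilon_j\mathbb I_{\mathcal E}+w$. Lemma 1(c) gives $d^\xi_\nu(\mathcal E)\le2Hp$, and coverage gives $d^\xi_\nu\le CB_{j-1}\rho_j$. By Lemma 1(b),
$$\varepsilon_{j-1}<\nu(u)\le4H^2p\,\varepsilon_j+CHB_{j-1}\rho_j(w)=\frac{\varepsilon_{j-1}}2+CHB_{j-1}\rho_j(w).$$
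Since $\varepsilon_{j-1}\ge\varepsilon$, it follows that $\rho_j(w)>1/B_j$.

Define $\nu_j=w\rho_j/\rho_j(w)$. Then $\nu_j\le B_j\rho_j$, because $w\le1$. Wherever $w>0$, Lemma 1(a) gives $u>2\varepsilon_j-\Delta\ge\varepsilon_j$, since $\Delta\le\varepsilon/\beta\le\varepsilon_j$. Finally, (2) gives $\nu_j(z)\le p+4\zeta B_j\le2p$. This completes the induction.

At the last level, Lemma 1(c) yields $\varepsilon/\beta^m<\nu_m(u)\le2Hp$, which contradicts (4). ∎

### A.2 Analysis of Algorithm 2

**Proof of Theorem 2.** Set
$$\kappa=\frac1{6CH},\qquad\zeta=\frac{\varepsilon}{60C^3H^3},\qquad K=1+\Big\lceil2CH\ln\frac{4CH^2}\varepsilon\Big\rceil .$$
We use the following bound of Blumer et al. [1989]. Draw $n_E=O(\kappa^{-1}(h_{VC}\log(1/\kappa)+\log(K/\delta)))$ independent states from any distribution, and label them by $\xi\in\Pi$. With probability $1-\delta/(4K)$, every consistent $f\in\Pi$ has error at most $\kappa$ under that distribution. We take this $n_E$ and $\alpha=2n_E+1$.

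*One iteration.* Let $Q=Q^{\pi_{k-1}}$, let $f$ be the majority of $f_1,f_2,f_3$, and define
$$b_k(x)=\big(Q(x,\xi(x))-Q(x,f(x))\big)_+,\qquad L_k=\rho\big(\max_aQ(\cdot,a)-Q(\cdot,\xi(\cdot))\big).$$
Majorities of three members of $\Pi$ have VC dimension $O(h_{VC})$. By Hoeffding's inequality and uniform convergence, polynomially many states and rollouts therefore ensure the following with probability $1-\delta/(2K)$. All estimates satisfy $|\hat Q-Q|\le\zeta$, and the empirical means of the integrands of $\rho(b_k)$ and $L_k$ are within $\zeta$ of their expectations, uniformly over $f$. We work on these events and those of the previous paragraph, which hold in all iterations with probability $1-\delta$.

For a set of indices $I$, let $W(I)=\frac1N\sum_{i\in I}w_i$. Let $I_t=\{i:f_t(x_i)\ne a_i^*\}$. Contradicting one demonstration costs more than $1$, while the joint loss of $\xi$ is $\hat L^{RL}(\xi)\le1$. Hence each $f_t$ agrees with the earlier demonstrations of the iteration, and $W(I_t)\le\hat L^{RL}(\xi)$. For $t<t'$, the choice of $n_E$ gives
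$$W\big(I_t\cap\{i:f_{t'}(x_i)\ne\xi(x_i)\}\big)\le\kappa\hat L^{RL}(\xi).$$

Computed with $\hat Q$, the quantity $b_k(x_i)$ equals $w_i\mathbb I\{f(x_i)\ne\xi(x_i)=a_i^*\}$. When this indicator is one, two classifiers differ from both $\xi(x_i)$ and $a_i^*$, so $i$ lies in one of the three sets above. Thus
$$\rho(b_k)\le3\kappa\hat L^{RL}(\xi)+3\zeta\le3\kappa(L_k+3\zeta)+3\zeta\le\frac{L_k}{2CH}+6\zeta. \tag{5}$$

*Propagation.* Let $u_k=V^\xi-V^{\pi_k}\ge0$ and $y_k=\gamma P^\xi u_k$. Since $V^\xi-Q(\cdot,\xi(\cdot))=y_{k-1}$ and $\xi$ is optimal,
$$u_k\le y_{k-1}+b_k,\qquad L_k\le\rho(y_{k-1}).$$
The measure $\sigma=d^\xi_\rho$ satisfies $\gamma\sigma P^\xi=\sigma-\rho/H\ge0$ and $\sigma\le C\rho$. By (5),
$$\begin{aligned}\sigma(y_k)=(\sigma-\rho/H)(u_k)&\le\sigma(y_{k-1})-\frac{\rho(y_{k-1})}H+C\rho(b_k)\\&\le\sigma(y_{k-1})-\frac{\rho(y_{k-1})}{2H}+6C\zeta\\&\le\Big(1-\frac1{2CH}\Big)\sigma(y_{k-1})+6C\zeta .\end{aligned}$$
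Hence $\sigma(y_k)\le e^{-k/(2CH)}+12C^2H\zeta$. Finally, $\eta\le Hd^\xi_\eta\le CH\rho$ and $\rho\le H\sigma$, so
$$\eta(u_K)\le CH\big(2\rho(y_{K-1})+6\zeta\big)\le2CH^2e^{-(K-1)/(2CH)}+30C^3H^3\zeta\le\varepsilon.\qquad∎$$

### A.3 The hard instances

**Parameters.** Let $J=\min\{m,\Lambda\}$, $\ell=\Lambda^2$, $L=\lfloor H/4\rfloor$ and
$$n=\min\Big\{\frac C{24\Lambda^3},\ \frac H{24\Lambda^3},\ \frac1{16\varepsilon}\Big\}.$$
By (1), $n\ge4$. Also $c_*/(24\Lambda^3)\le n\le c_*/16$. Of the following two choices, take one with the larger $R$:
$$\text{(A)}\quad\lambda=(4n\varepsilon)^{-\frac1{J+1}},\ \ R=\lfloor n\lambda/4\rfloor;\qquad\qquad\text{(B)}\quad\lambda=1+\tfrac1\Lambda,\ \ R=\Big\lfloor\frac{\min\{1,n\Delta\}}{48\varepsilon}\Big\rfloor .$$
Set $v_j=16R\varepsilon\lambda^{j-1}$ for $1\le j\le J+1$.

- In (A), we have $\lambda\ge4^{1/(\Lambda+1)}\ge1+1/\Lambda$, $\lambda\ge4R/n$ and $v_j\le4n\varepsilon\lambda^{J+1}=1$.
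- In (B), we have $v_j\le48R\varepsilon\le\min\{1,n\Delta\}$.

The value of $R$ in (A) is at least $1$ and at least $\frac n8(c_*\varepsilon)^{-1/(m+1)}$. Therefore the larger $R$ satisfies
$$\Gamma_m(c_*)\le\frac{c_*}n\big(8R+48(R+1)\big)=O(\Lambda^3R). \tag{6}$$

**States.** We first describe one latent MDP, called a *gadget*. An *index* is a pair $i\in[R]\times[L]$, consisting of a row and a column. The *secret* of the gadget is an index $i^*$ and a key $\theta\in\{0,1\}^\Lambda$.

A latent state has a visible *tag* and a hidden part. The states $\top$ and $\bot$ are absorbing. The reward is $1$ at $\top$ and $0$ elsewhere. The other tags are:

- a *corridor* cell $(j,i)$, for each level $j\le J+1$ and index $i$;
- $\ell$ consecutive positions of a *lock* $(j,i)$, for $j\le J+1$, divided into $\Lambda$ blocks of length $\Lambda$;
- a *door* $(j,i)$, for $j\le J$.

Corridor cells and doors have a hidden status, *live* or *dead*. Lock states are *live*, *failed* or *dead*. A live lock state with $t$ actions left in its block also has a hidden table $f:\{0,1\}^t\to\{0,1\}$.

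**Transitions.** The actions are $0$ and $1$. Entering corridor $j$ means moving to the first column of a uniformly random row at level $j$. Entering a lock means moving to its first position. Anything that is entered is dead unless it is declared live below.

1. *Corridor cell $(j,i)$.* Action $0$ moves to the next column with the same status, or to $\bot$ after the last column. Action $1$ enters lock $(j,i)$, which is live if the cell is live and $i=i^*$.
2. *Inside a lock.* Either action advances one position. When a transition starts a live block, it draws a fresh *base table* on $\{0,1\}^\Lambda$ and *plants* it by setting the entry at $\theta$ to $1$. Base tables are uniformly random for $j\le J$ and identically zero for $j=J+1$. Action $a$ replaces $f$ by $f(a,\cdot)$. At the end of a block, a live state stays live if the remaining bit is $1$, and becomes failed otherwise. The statuses failed and dead persist.
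3. *Success.* If the state is still live after the last block, the last action leads to $\top$ with probability $v_j/n$ and to $\bot$ with probability $(1-v_j)/n$. Otherwise it enters lock $(j,i)$ again, which is live if $i=i^*$.
4. *No success.* If the state is not live after the last block, the last action enters door $(j,i)$, or leads to $\bot$ if $j=J+1$. After a failed lock, the door is live with a probability $q_{j,i}$ defined below.
5. *Door $(j,i)$.* Action $1$ enters lock $(j+1,i)$, which is live if the door is live and $i=i^*$. Action $0$ enters corridor $j+1$, which is live if the door is live and $i\ne i^*$.

The distribution $\eta$ enters corridor $1$ live. The expert plays $1$ at cells and doors of index $i^*$, plays $\theta$ in every block of the locks of index $i^*$, and plays $0$ elsewhere. Its action depends only on the tag.

Dead states have value zero under every policy. The expert always succeeds after entering a live lock of index $i^*$. Its expected next value after a success in lock $(j,i)$ is therefore
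$$S_{j,i}=\frac{v_j}n\quad(i\ne i^*),\qquad S_{j,i^*}=\frac{v_j}n+\Big(1-\frac1n\Big)\gamma^\ell S_{j,i^*}=\chi v_j .$$
Here $\chi=1/(1+(n-1)(1-\gamma^\ell))\in[\frac12,1]$, because $n\ell\le H$. If $t^*$ is the column of $i^*$, the expert's values at live doors are
$$G_{j,i^*}=\gamma^{\ell+1}\chi v_{j+1},\qquad G_{j,i}=\gamma^{t^*+\ell+1}\chi v_{j+1}/R\quad(i\ne i^*).$$
We set $q_{j,i}=\min\{1,S_{j,i}/G_{j,i}\}$. The expert's expected next value after a failed lock is then $F_{j,i}=\min\{S_{j,i},G_{j,i}\}$.

**Sampling distributions.** Let $\mu_0=\eta$. For $1\le j\le J$, the distribution $\mu_j$ gives mass $1/4$ to each of $\top$ and $\bot$, and otherwise picks a uniformly random non-absorbing tag. If the level of the tag exceeds $j$, the state is dead. Otherwise its status is uniform among those available, and a live lock state receives a uniform table, *without planting*. These distributions do not depend on the secret. We keep only the latent states reachable from $\mu_0,\dots,\mu_J$.

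If $m\le\Lambda$, we take $\rho_j=\mu_j$. If $m>\Lambda$, we define $\mu_j=d^\xi_{\mu_{j-1}}$ for $j>J$, and take every sampling distribution to be $\rho=\sum_{j\ge1}2^{-j}\mu_j$.

**Lemma 3.** The expert satisfies $V^*-V^\xi\le\Delta$, and it is optimal in case (A). In both cases, $\eta(V^*)=\eta(V^\xi)\ge4\varepsilon$.

*Proof.* By (1), $\gamma^{\ell+1}\ge\Lambda/(\Lambda+1)$ and $\gamma^{L+\ell+1}\ge1/2$. The first inequality and $\lambda\ge1+1/\Lambda$ give $F_{j,i^*}=S_{j,i^*}$.

Let $\mathcal Y$ contain all states except the live lock states with $i\ne i^*$. No action leaves $\mathcal Y$. We check that $\xi$ is greedy with respect to $V^\xi$ on $\mathcal Y$.

- At live cells and doors, the other action has value zero.
- At absorbing, dead and failed states, both actions have the same value.
- In a live lock $(j,i^*)$ with $j\le J$, success and failure occur at the same time and have the same value. Both actions therefore tie, whatever the table.
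- In a live lock $(J+1,i^*)$, the table is zero or is the indicator of the remaining part of $\theta$. The other action has value zero.

Thus $V^\xi=V^*$ on $\mathcal Y$. In particular, $\eta(V^*)=\eta(V^\xi)=\gamma^{t^*+\ell}\chi v_1/R\ge4\varepsilon$.

A state outside $\mathcal Y$ has level $j\le J$. Its lock ends after a fixed number of steps, with optimal continuation value $S_{j,i}$ or $F_{j,i}$. Hence $V^*-V^\xi\le S_{j,i}-F_{j,i}$ there. In (A), $G_{j,i}\ge\lambda v_j/(4R)\ge v_j/n$, so this difference is zero. In (B), it is at most $v_j/n\le\Delta$. ∎

**Lemma 4.** Assumption 2 holds, and the coverage is closed if $m>\Lambda$.

*Proof.* It suffices to show that $d^\xi_{\mu_{j-1}}\le(C/2)\mu_j$ for all $j\geq 1$. The claim for $\rho$ then follows by summation. For $j>J$ the inequality holds by definition, so let $j\le J$ and run the expert from $\mu_{j-1}$.

Once the expert is in a live corridor or has passed a live door, it never fails a lock again. Dead states lead only to dead states or $\bot$. Hence every live or failed state that it visits has level at most $j$.

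Given a non-absorbing start, the initial row is uniform. The row is redrawn at most once, because after a corridor the expert is either absorbed or keeps the index $i^*$. So any given non-absorbing tag is visited with probability at most $2/R$. Each further visit requires a re-entry, which has probability at most $1-1/n$. The expected number of visits to the tag is thus at most $2n/R$.

Within a block, the expert's actions and the tags it visits do not depend on the table. At each live visit, the remaining table is therefore uniform, or uniform conditioned on one entry being $1$. Let $U(x)$ be the uniform probability of the table of $x$, with $U(x)=1$ if $x$ has no table. We obtain
$$d^\xi_{\mu_{j-1}}(x)\le\frac{4n}{HR}\,U(x).$$

Each index has at most $(\Lambda+1)(\Lambda^2+2)\le2\Lambda^3$ tags. So every non-absorbing state that can be visited satisfies $\mu_j(x)\ge U(x)/(12RL\Lambda^3)$. The ratio of the two bounds is at most $12n\Lambda^3\le C/2$. At $\top$ and $\bot$ the ratio is at most $4\le C/2$. ∎

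**The full instance.** Take $D=\lfloor h/(2\Lambda)\rfloor$ disjoint gadgets with independent uniform secrets, and include the number of the gadget in the tag. All distributions choose the gadget uniformly. Let $\Pi$ contain the experts for all choices of secrets. Since $RL\le H/\varepsilon\le2^\Lambda$, we have $\log_2|\Pi|\le h$.

To conceal the hidden parts, every draw or transition attaches a fresh uniform serial number from a large finite set. The actual state consists of the tag and a *name* $\Psi(\text{latent state},\text{serial number})$. Here $\Psi$ is a uniformly random injection into a fixed finite set. Unused pairs of a tag and a name are absorbing, with reward zero.

For each choice of the secrets and $\Psi$, this is a finite MDP satisfying Lemmas 3 and 4. As long as no serial number repeats, the observed names form a uniform sequence of distinct names, independent of the latent process. We take enough serial numbers that a repetition in the experiments below has probability at most $2^{-\Lambda}$.

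### A.4 Proofs of the lower bounds

**Proof of Theorem 3.** Let $X_e$ be the value of the output from the initial distribution of gadget $e$. Call $e$ *solved* if $X_e>\varepsilon$. By Lemma 3, the loss relative to the expert is nonnegative in every gadget, and it is at least $3\varepsilon$ in an unsolved one. An $\varepsilon$-accurate policy thus solves at least $2D/3$ gadgets. For an algorithm that succeeds,
$$\frac1D\sum_e\mathbb P(e\text{ is solved})\ge\frac12 . \tag{7}$$

Fix $e$. The *real run* consists of the algorithm followed by one test episode of its output in gadget $e$. We couple it with an *ideal run*, which uses distinct uniform names and otherwise differs only in gadget $e$:

- the expert always answers $0$;
- tables are never planted;
- every lock, door or corridor entered by a transition is dead;
- a draw from a component $\mu_j$ of $\rho$ with $j>\Lambda$ returns $\bot$.

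The ideal run is independent of the secret of gadget $e$. Its test episode reaches $\bot$, with no reward, within $(J+1)(L+\ell+1)\le\Lambda H$ steps. We stop it there. It makes at most $N'=N_{RL}+\Lambda H+1\le N_{RL}H^2$ simulator calls in all.

*The coupling.* Trace a generated lock state back through its predecessors. We reach either a draw or a transition that entered the lock. Call the resulting path a *drawn pass* or an *entered pass*, respectively.

Attach a base table to each first state of a block that is created by a transition, whatever its status. Take these tables from two independent arrays, one for each kind of pass. Both runs use the same arrays, draws, names, row choices, coins in rule 3, randomness in the other gadgets and internal randomness of the learner. The ideal run never reads the array for entered passes.

Hidden parts affect the next tag only through success at the end of a lock. A drawn pass has the same outcome in both runs, unless it uses a planted entry. An entered pass never succeeds in the ideal run. It succeeds in the real run only if, in each of its $\Lambda$ blocks, the word played is $\theta$ or has base value $1$.

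The two runs therefore show identical observations until a demonstration is requested at index $i^*$ of gadget $e$, or until one of the following occurs:

1. a full block of gadget $e$ is completed with the word $\theta$;
2. an entered pass of gadget $e$ is completed with base value $1$ in all $\Lambda$ blocks;
3. a draw uses a component with $j>\Lambda$;
4. a serial number repeats.

In the ideal run, the observations and actions are independent of $\theta$ and of the array for entered passes. Each call completes at most one block and one pass, and the blocks of a pass use distinct tables. Each of events 1–3 thus has probability at most $N'2^{-\Lambda}$ there. The four events together have probability at most
$$\omega=4N'2^{-\Lambda}\le\varepsilon/16 .$$

*Counting requests.* Let $Z_e$ be the event that the real run makes a request at index $i^*$ of gadget $e$. Outside $Z_e$ and the four events, the real test episode earns nothing. Given the instance and the training history, its expected return is $X_e$. Hence $\mathbb E[X_e\mathbb I\{Z_e^c\}]\le\omega$, and Markov's inequality gives
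$$\mathbb P(e\text{ is solved})\le\mathbb P(Z_e)+\tfrac1{16}. \tag{8}$$

In the ideal run, one of the first $\lfloor RL/8\rfloor$ requests in gadget $e$ has index $i^*$ with probability at most $1/8$. Let $T_e$ be the number of requests in gadget $e$ in the real run. The coupling gives
$$\mathbb P(Z_e)\le\mathbb P(T_e>RL/8)+\tfrac18+\omega .$$
Since $\sum_eT_e\le N_E$, inequalities (7) and (8) yield
$$\frac12\le\frac{8N_E}{DRL}+\frac14 .$$
Thus $N_E\ge DRL/32$. The theorem follows from $D\ge h/(4\Lambda)$, $L\ge H/5$ and (6). ∎

**Proof of Theorem 4.** Keep $\Lambda$, and build the instance with $m=\infty$, choice (A), and $1/64$ in place of $\varepsilon$. Then $n=4$. Modify the initial distribution of each gadget so that it enters the live corridor with probability $64\varepsilon$ and starts at $\bot$ otherwise. The expert is optimal, with value at least $4\varepsilon$ in each gadget, so (7) still holds. The coverage remains closed, because $\rho(\bot)\ge1/8$ within each gadget.

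Let $Z_e$ now be the event that some demonstration is a lock state of gadget $e$. After starting in the corridor, the expert spends at most $n\ell=4\Lambda^2$ steps in locks in expectation. Hence
$$\mathbb P(Z_e)\le\frac{256\,\varepsilon\Lambda^2N_E}{DH}.$$

In the ideal run, replace such demonstrations by $\bot$ and keep all the others with their true labels. Those kept from gadget $e$ are corridor cells or absorbing states. Their joint law depends on $i^*$, but not on $\theta$ or on the arrays of tables. Any lock reached from them starts an entered pass. The bounds on events 1–4 are therefore unchanged, and so is (8). Together with (7), this gives
$$\frac{256\,\varepsilon\Lambda^2N_E}{DH}\ge\frac7{16},$$
and the claim follows from $D\ge h/(4\Lambda)$. ∎

## References

- P. Amortila, N. Jiang, D. Madeka and D. P. Foster. A few expert queries suffices for sample-efficient RL with resets and linear value approximation. NeurIPS, 2022.
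- J. A. Bagnell, S. Kakade, A. Ng and J. Schneider. Policy search by dynamic programming. NIPS, 2003.
- A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. JACM, 1989.
- J. Chemali and A. Lazaric. Direct policy iteration with demonstrations. IJCAI, 2015.
- D. J. Foster, A. Block and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS, 2024.
- D. J. Foster, A. Krishnamurthy, D. Simchi-Levi and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. COLT, 2022.
- K. Judah, A. Fern and T. Dietterich. Active imitation learning via reduction to i.i.d. active learning. UAI, 2012.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
- A. Krishnamurthy, G. Li and A. Sekhari. The role of environment access in agnostic reinforcement learning. COLT, 2025.
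- A. Lazaric, M. Ghavamzadeh and R. Munos. Analysis of a classification-based policy iteration algorithm. ICML, 2010.
- G. Li. The sample complexity of policy learning with μ-resets. arXiv:2608.07772, 2026.
- Y. Li and C. Zhang. Interactive and hybrid imitation learning: Provably beating behavior cloning. arXiv:2412.07057, 2024.
- N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.
- R. Schapire. The strength of weak learnability. Machine Learning, 1990.
- T. Schaul, J. Quan, I. Antonoglou and D. Silver. Prioritized experience replay. ICLR, 2016.
- B. Scherrer. Approximate policy iteration schemes: A comparison. ICML, 2014.
- A. Sekhari, K. Sridharan, W. Sun and R. Wu. Selective sampling and imitation learning via online regression. NeurIPS, 2023.
- C. Zhang and K. Chaudhuri. Active learning from weak and strong labelers. NIPS, 2015.
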